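# Simultaneous Significance Bands for Residual Autocorrelations without Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hassler, Pohle and Zahn (2025) derive simultaneous significance bands for the residual autocorrelations of a dynamic regression. Their result concerns one fixed stationary model, with fixed numbers of regressors and lags and a nonsingular limiting covariance matrix. We prove that a band for the ordinary least squares residual correlogram controls size uniformly over the dynamics. The regressors may follow any vector autoregression with roots in the closed unit disc, whatever their location and multiplicity. For a univariate autoregression of order $p$, the uniformity extends to all coefficient vectors in $\mathbb R^p$, explosive ones included. The errors may be conditionally heteroskedastic and the covariance matrix may be singular. The numbers of regressors and lags may grow with the sample size $T$. With enough moments, almost $T^{1/4}$ regressors are allowed over these entire parameter spaces, and almost $T^{1/2}$ if the order of integration is bounded. The exponent $1/2$ cannot be improved. We also correct the heteroskedasticity-robust covariance formula of Hassler, Pohle and Zahn.

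*Keywords:* Residual correlogram, uniform inference, unit roots, explosive roots, conditional heteroskedasticity.

## 1 Introduction

A fitted dynamic regression is usually checked by plotting the autocorrelations of its residuals. Since Box and Pierce (1970) and Durbin (1970) it has been known that estimation changes their distribution. Hassler, Pohle and Zahn (2025), henceforth HPZ, build this effect into simultaneous significance bands. Their Proposition 2 and Corollary 3 treat $K$ stationary, predetermined regressors and $H$ lags.

This result has three limitations. First, it holds pointwise in the parameters. Series such as inflation and unemployment have roots close to the unit circle, where pointwise approximations can be poor at every sample size. A separate result for exact cointegration, as in the appendix of HPZ, does not cover the transition between the two regimes. Second, the limiting covariance matrix must be nonsingular, which already fails when an AR(1) model is fitted to white noise. Third, $K$ and $H$ are fixed, although both are chosen larger in larger samples.

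Earlier work relaxes these restrictions separately. Shin and Lee (1996) and Brüggemann, Lütkepohl and Saikkonen (2006) treat exact unit roots. The closest result is due to Nielsen (2006), who shows that tests for lag order and residual autocorrelation keep their limits in vector autoregressions (VARs) with unit or explosive roots. There the coefficients and dimensions are fixed and the conditional variance is constant. Mikusheva (2007) and Montiel Olea and Plagborg-Møller (2021) obtain uniform inference for other parameters, with at most one root per series near unity. The standard theory for growing lag order $p$ assumes stationarity and $p^3/T\to0$ (Lewis and Reinsel, 1985; Gonçalves and Kilian, 2007). Yin (2019) allows many exogenous regressors. Growing $H$ is treated by Xiao and Wu (2014) for observed stationary series, and by Hill and Motegi (2020), at an unspecified rate, for residuals of stationary models.

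In this paper we remove the three limitations together for regressors with linear dynamics. Theorem 1 covers all VARs with roots in the closed unit disc and all univariate autoregressions. It includes multiple and seasonal unit roots, cointegration of any rank, and roots that approach the unit circle or each other at arbitrary speeds. No pretest, differencing or lag augmentation is used. To our knowledge, uniformity over these parameter spaces is new even for fixed $K$ and $H$ and Gaussian errors. We need slightly more than the four moments assumed by HPZ.

The proof uses no limit theory for the regressors. A self-normalized martingale inequality shows that the regressors explain little of current and future errors. This part follows Lai and Wei (1982); see Sarkar and Rakhlin (2019) for related bounds with explosive roots. The difficulty lies with past errors, whose products with the regressors are not martingale differences. We transfer the bound from the future to the past by a determinant identity. It is a sample version of the equality of forward and backward prediction error determinants (Whittle, 1963), familiar from least squares lattice filters (Lee, Morf and Friedlander, 1981). Our observation is that the boundary term of this identity telescopes when the sample window is shifted, so that it can be bounded without locating the roots.

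Section 2 introduces the band and a general coverage lemma. Section 3 contains the results for regression residuals, Section 4 gives three examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Significance Bands under a Martingale Approximation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Conditional expectation given time $t-1$ is $\mathbb E_{t-1}$, the standard normal quantiles are $z_a$, and $\ell=\log(3H)$. Dimensions and parameters may depend on $T$. Limits are taken along arbitrary sequences of models, so all conclusions hold uniformly.

Fix a level $\alpha\in(0,1)$ and an arbitrarily small $\lambda>0$. Let $\hat\rho\in\mathbb R^H$ be an estimator and $\hat\Lambda$ a positive semidefinite estimator of the covariance matrix of $\sqrt T\hat\rho$. Put $\hat s_h=\max(\hat\Lambda_{hh}^{1/2},\lambda)$. Let $\hat c$ be the larger of $z_{1-\alpha/2}$ and the $(1-\alpha)$-quantile of $\max_h|Z_h|/\hat s_h$, where $Z\sim\mathcal N(0,\hat\Lambda)$ given the data. The band is
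$$
SB=\mathop{\times}_{h=1}^H\Big[\pm\,\hat c\,\hat s_h/\sqrt T\Big].\tag{1}
$$
If all $\hat\Lambda_{hh}\ge\lambda^2$, this is the usual sup-t band. The floor $\lambda$ acts only at lags whose variance is nearly zero.

**Lemma 1.** *Let $\{g_t\}_{t\le T}$ be a martingale difference array in $\mathbb R^H$, let $V=\sum_t\mathbb E_{t-1}g_tg_t'$, and let $\Lambda$ be nonrandom and positive semidefinite. Suppose that, for some $\nu\in(0,1]$,*
$$
\Big|\sqrt T\hat\rho-\sum_tg_t\Big|_\infty+|\hat\Lambda-\Lambda|_\infty+\|V-\Lambda\|=o_p(\ell^{-3}),\qquad \sum_t\mathbb E|g_t|_\infty^{2+\nu}=o(\ell^{-7}).\tag{2}
$$
*Then $\limsup P(\hat\rho\notin SB)\le\alpha$. If also $P(\max_h\hat\Lambda_{hh}\ge\lambda^2)\to1$, then $P(\hat\rho\notin SB)\to\alpha$.*

## 3 Regression Residuals

### 3.1 Dynamic Regressions without Stationarity

Consider
$$
y_t=D_t'a+x_t'\beta+e_t,\qquad t=1,\dots,T.\tag{3}
$$
The vector $D_t$ contains arbitrary nonrandom regressors, such as a constant, trends, and seasonal or break dummies. Let $k=\dim x_t$ and $K=k+\dim D_t\ge1$. The null hypothesis is part of the first assumption.

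**Assumption 1 (Innovations).** *The process $\{\varepsilon_t\}_{t\in\mathbb Z}$ is a strictly stationary and ergodic martingale difference sequence in $\mathbb R^d$ whose law does not depend on $T$. It satisfies $\mathbb E\varepsilon_t\varepsilon_t'=I$ and $\mathbb E|\varepsilon_t|^q<\infty$ for some $q>4$. Its first coordinate is $e_t$.*

The identity covariance matrix is only a normalization.

**Assumption 2 (Regressors).** *One of the following holds.*

*(VAR) We have $x_t=\Xi D_t+\xi_t$ and $\xi_{t+1}=A\xi_t+B\varepsilon_t$. All eigenvalues of $A$ have modulus at most one, and $(B,AB,\dots,A^{k-1}B)$ has rank $k$. The recursion starts from zero at an arbitrary time $t_0\le1$. If $A$ is stable, that is, has spectral radius below one, then $t_0=-\infty$ is allowed.*

*(AR) We have $d=1$, $D_t=1$ and $x_t=(y_{t-1},\dots,y_{t-p})'$. Further, $y_t=\mu+\zeta_t$, where $\zeta_t=0$ for $t\le0$ and $\zeta_t=\sum_{j=1}^p\phi_j\zeta_{t-j}+e_t$ for $t\ge1$, with arbitrary $\phi\in\mathbb R^p$. Given its past, $e_t$ has a density bounded by a constant.*

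The rank condition only excludes collinear regressors, and no bound is placed on the entries of $A$ or $B$. Through the companion form, (VAR) covers each equation of a VAR($p$) in levels. It also covers the distributed lag regression of $y_t$ on $y_{t-1},\dots,y_{t-p},z_t,\dots,z_{t-p}$ when $z_t$ is linear in $p$ lags of both variables plus an innovation.

Let $L$ be the $T\times T$ lag matrix, which pads with zeros. Under (VAR), put $\chi(z)=\det(I-Az)$ and let $u$ be the smallest number such that
$$
u\ge1,\qquad\|\chi(L)\|\,\|\chi(L)^{-1}\|\le T^u.\tag{4}
$$
This is an effective order of integration, which the user need not know. Each factor $I-aL$ with $|a|\le1$ has norm at most $2$ and an inverse of norm at most $T$. Hence $u\le2K$ always. The index is bounded if the coefficients of $\chi$ and the first $T$ coefficients of $1/\chi$ are bounded by a fixed power of $T$. An example is $\chi(z)=(1-z)^2(1-z^s)$ with any period $s$. Under (AR) we set $u=2K$.

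**Assumption 3 (Dimensions).** *One of the following holds.*

*(a) $K$ and $H$ are bounded.*

*(b) We have $q\ge8$ and $uKH\le T^{1/2-2/q-\eta}$ for some $\eta>0$. The entries of $\sum_{t\le T}\varepsilon_t\varepsilon_t'$ and of $\sum_{t\le T}e_t^2\varepsilon_{t-i}\varepsilon_{t-j}'$ have variance $O(T)$, uniformly in $i,j\ge1$.*

The variance condition holds if the $L^8$ physical dependence measures of $\{\varepsilon_t\}$ are summable (Wu, 2005), because by Hölder's inequality those of the products are then summable in $L^2$, uniformly in the lags.

### 3.2 Asymptotic Representation and Variance Estimation

Let $P$ be the orthogonal projection on the regressors in (3), and let $M=I-P$ and $\hat e=My$. Define
$$
\hat\gamma(h)=\frac{\hat e'L^h\hat e}{T},\qquad\hat\rho(h)=\frac{\hat\gamma(h)}{\hat\gamma(0)},\qquad\hat v_h=ML^h\hat e,\qquad
\hat\Lambda_{gh}=\frac{\sum_t\hat e_t^2\,\hat v_{t,g}\hat v_{t,h}}{T\hat\gamma(0)^2}.\tag{5}
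$$
This is the covariance estimator behind the robust tests of Wooldridge (1991). It is positive semidefinite, so no shrinkage step is needed.

For a stable pair $(A,B)$, let $\bar\xi_t=\sum_{j\ge1}A^{j-1}B\varepsilon_{t-j}$ be the stationary solution. Let
$$
v_{t,h}=e_{t-h}-\pi_h'\bar\xi_t\tag{6}
$$
be the error of the population regression of $e_{t-h}$ on $\bar\xi_t$. Put $\hat\Sigma=T^{-1}\sum_{t\le T}\varepsilon_t\varepsilon_t'$ and $\Delta=\|\hat\Sigma-I\|$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $r_T=T^{2/q-1/2}\,uKH\log^2T\to0$. Then there is a stable pair of dimension at most $k$ whose variables (6) satisfy*
$$
\max_{h\le H}\Big|\sqrt T\hat\gamma(h)-\frac1{\sqrt T}\sum_te_tv_{t,h}\Big|+\max_{h\le H}\Big\{\frac1T\sum_t(\hat e_t\hat v_{t,h}-e_tv_{t,h})^2\Big\}^{1/2}=O_p(r_T+\sqrt K\Delta).\tag{7}
$$
*Moreover, $\hat\gamma(0)=1+O_p(\Delta+r_T/\sqrt T)$. Under (VAR) with stable $A$, the pair is $(A,B)$ itself.*

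Thus the expansion known from stationary theory is accurate uniformly up to the boundary of the stationarity region, although the sample moments of the regressors do not settle down there. The proof also shows that explosive roots do not contribute to (6).

### 3.3 Significance Bands for Autocorrelations of Regression Errors

Combining Lemma 1 and Proposition 1 gives the main result.

**Theorem 1.** *Let Assumptions 1–3 hold, and compute the band (1) from (5). Along every sequence of models:*

*(i) $\limsup P(\hat\rho\notin SB)\le\alpha$.*

*(ii) If $P(\max_h\hat\Lambda_{hh}\ge\lambda^2)\to1$, then $P(\hat\rho\notin SB)\to\alpha$.*

*(iii) If $(1-k/H)\,\mathbb E_{t-1}e_t^2\ge2\lambda^2$ almost surely, then the condition in (ii) holds whatever the coefficients.*

We state the univariate case separately.

**Corollary 1.** *Let Assumptions 1 and 2(AR) hold, with $H\ge2p$ and $\mathbb E_{t-1}e_t^2\ge4\lambda^2$. Let either $p$ and $H$ be fixed, or the moment and variance conditions of Assumption 3(b) hold with $p^2H\le T^{1/2-2/q-\eta}$. Then*
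$$
\sup_{\mu\in\mathbb R,\ \phi\in\mathbb R^p}\big|P(\hat\rho\notin SB)-\alpha\big|\to0 .
$$

Suppose that all moments exist and that $H$ is logarithmic in $T$, as in the rule used by HPZ. Then Assumption 3(b) allows $K\le T^{1/4-\eta}$ in general, and $K\le T^{1/2-\eta}$ for bounded $u$.

## 4 Theoretical Examples

**The covariance matrix under heteroskedasticity.** In the fixed stationary setting of HPZ, the usual least squares expansion gives $\sqrt T\hat\rho\to_d\mathcal N(0,\Lambda)$, and the ergodic theorem gives $\hat\Lambda\to_p\Lambda$. So (1) is valid there as well. With unit error variance, $\Lambda=\mathbb E\,e_t^2v_tv_t'$, where $v_{t,h}$ is the error of the population regression of $e_{t-h}$ on $(1,x_t')'$; compare Cumby and Huizinga (1992) and Francq, Roy and Zakoïan (2005). In the notation of HPZ,
$$
\Lambda=B^{MDS}-\Psi\Sigma_x^{-1}\Gamma'-\Gamma\Sigma_x^{-1}\Psi'+\Gamma\Sigma_x^{-1}\Sigma_{xe}\Sigma_x^{-1}\Gamma',
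$$
where row $h$ of $\Psi$ is $\mathbb E[e_t^2e_{t-h}(x_t-\mu_x)']$. Their Proposition 2 has $\Gamma$ in place of $\Psi$. This is correct under conditional homoskedasticity but not in general. For $x_t=e_{t-1}$ and $H=1$, the true limiting variance is zero. Their formula gives $2(\mathbb E e_t^2e_{t-1}^2-1)$, which is positive for ARCH errors.

**The number of regressors.** Let the errors be independent standard normal, with $k=0$ and $H=1$, so that $u=1$. Let $D_t$ consist of dummies for $K$ consecutive blocks of nearly equal length, where $\sqrt T\ll K\ll T$. Then $e'MLMe$ has mean $-\operatorname{tr}(PL)\sim-K$ and variance at most $2T$, while $\hat\gamma(0)\to_p1$. Hence $\sqrt T\hat\rho(1)\to_p-\infty$. Each $\hat e_t$ and $\hat v_{t,1}$ is centred Gaussian with variance at most one, so $\hat\Lambda_{11}=O_p(1)$. The rejection probability therefore tends to one, and the exponent $1/2$ for $K$ is best possible.

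**Incomplete dynamics.** Condition (VAR) requires the regressors to form a complete state vector. To see why, take standard normal errors, an intercept, and the single regressor $x_t=e_{t-1}+cT^{-1/2}\sum_{s=1}^{t-1}e_s$ with $c>0$. Let $W$ be a Brownian motion, $\bar W$ its demeaned version, $J=\int\bar W^2$, and $Z$ an independent standard normal variable. Standard unit root limits give, jointly,
$$
\sqrt T\hat\rho(1)\to_dZ-\frac{Z+c\int\bar W\,dW}{1+c^2J},\qquad\hat\Lambda_{11}\to_d\frac{c^2J}{1+c^2J}.
$$
As $c\to0$, the studentized limit tends to minus the Dickey–Fuller $t$-statistic. Predeterminedness alone therefore does not yield a uniform normal approximation.

## 5 Conclusion

A single band for the ordinary residual correlogram controls size over all nonexplosive VARs and all univariate autoregressions, under conditional heteroskedasticity and with growing dimensions. It is asymptotically exact as soon as one lag has a standard error above the floor.

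Several questions remain. We do not know whether the range $T^{1/4}\le K\ll T^{1/2}$ can be covered when the order of integration is unbounded. We do not cover explosive VARs, in which least squares can be inconsistent (Phillips and Magdalinos, 2013). Our range for $H$ is smaller than that of Xiao and Wu (2014) for observed stationary series. We have not studied finite-sample performance.

## References

Abbasi-Yadkori, Y., D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

Belloni, A. and R. I. Oliveira (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. Preprint.

Bercu, B. and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18.

Box, G. E. P. and D. A. Pierce (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. *Journal of the American Statistical Association* 65.

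Brüggemann, R., H. Lütkepohl and P. Saikkonen (2006). Residual autocorrelation testing for vector error correction models. *Journal of Econometrics* 134.

Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability* 45.

Cumby, R. E. and J. Huizinga (1992). Testing the autocorrelation structure of disturbances in ordinary least squares and instrumental variables regressions. *Econometrica* 60.

Durbin, J. (1970). Testing for serial correlation in least-squares regression when some of the regressors are lagged dependent variables. *Econometrica* 38.

Francq, C., R. Roy and J.-M. Zakoïan (2005). Diagnostic checking in ARMA models with uncorrelated errors. *Journal of the American Statistical Association* 100.

Gonçalves, S. and L. Kilian (2007). Asymptotic and bootstrap inference for AR(∞) processes with conditional heteroskedasticity. *Econometric Reviews* 26.

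Hassler, U., M.-O. Pohle and T. Zahn (2025). Simultaneous inference bands for autocorrelations. arXiv:2503.18560.

Hill, J. B. and K. Motegi (2020). A max-correlation white noise test for weakly dependent time series. *Econometric Theory* 36.

Lai, T. L. and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.

Lee, D. T. L., M. Morf and B. Friedlander (1981). Recursive least squares ladder estimation algorithms. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 29.

Lewis, R. and G. C. Reinsel (1985). Prediction of multivariate time series by autoregressive model fitting. *Journal of Multivariate Analysis* 16.

Mikusheva, A. (2007). Uniform inference in autoregressive models. *Econometrica* 75.

Montiel Olea, J. L. and M. Plagborg-Møller (2021). Local projection inference is simpler and more robust than you think. *Econometrica* 89.

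Nielsen, B. (2006). Order determination in general vector autoregressions. *IMS Lecture Notes–Monograph Series* 52. arXiv:math/0702779.

Phillips, P. C. B. and T. Magdalinos (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory* 29.

Sarkar, T. and A. Rakhlin (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *Proceedings of the International Conference on Machine Learning*.

Shin, D. W. and J. H. Lee (1996). Distribution of residual autocorrelations in nonstationary autoregressive processes. *Statistics & Probability Letters* 27.

Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika* 50.

Wooldridge, J. M. (1991). On the application of robust, regression-based diagnostics to models of conditional means and conditional variances. *Journal of Econometrics* 47.

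Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences* 102.

Xiao, H. and W. B. Wu (2014). Portmanteau test and simultaneous inference for serial covariances. *Statistica Sinica* 24. See also arXiv:1105.3423.

Yin, Y. (2019). Model-free tests for series correlation in multivariate linear regression. arXiv:1901.05595.

## Appendix A: Proofs

Constants $C$ depend only on $\alpha$, $\lambda$ and the law of $\{\varepsilon_t\}$. "With high probability" (w.h.p.) means with probability tending to one.

### A.1 Proof of Lemma 1

We use Lindeberg's method with a Gaussian completion of the covariance; see Belloni and Oliveira (2018) for a related result. Put $z=z_{1-\alpha/2}$, $s_h=\max(\Lambda_{hh}^{1/2},\lambda)$ and $\psi(x)=\max_h|x_h|/s_h$. Let $F$ be the distribution function of $\psi(Z)$ for $Z\sim\mathcal N(0,\Lambda)$. We need two standard facts (Chernozhukov, Chetverikov and Kato, 2017).

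- *Nazarov's inequality.* If a centred Gaussian vector in $\mathbb R^H$ has standard deviations at least $a$, its maximum norm lies in a given interval of length $2\epsilon$ with probability at most $C\epsilon\sqrt\ell/a$.
- *Smoothing.* For any $c$ and $0<\epsilon\le1$ there is an $f$ with $1\{\psi\le c\}\le f\le1\{\psi\le c+\epsilon\}$ whose second and third partial derivatives have absolute sums at most $C\ell/\epsilon^2$ and $C\ell^2/\epsilon^3$.

Apply the first fact to those $Z_h/s_h$ with standard deviation at least $\sqrt\epsilon$. The others have an expected maximum modulus of at most $C\sqrt{\epsilon\ell}$. By Markov's inequality, for $\epsilon<z/2$,
$$
\sup_{c\ge z}P(|\psi(Z)-c|\le\epsilon)\le C\sqrt{\epsilon\ell}.\tag{A.1}
$$
Choose $\omega=o(\ell^{-3})$ that bounds the first expression in (2) w.h.p. Let $\epsilon\ell\to0$ so slowly that $\omega\ell/\epsilon^2\to0$ and $\ell^{7/2}\epsilon^{-3}\sum_t\mathbb E|g_t|_\infty^{2+\nu}\to0$.

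Let $V_t=\sum_{i\le t}\mathbb E_{i-1}g_ig_i'$. Set $g_t$ to zero from the first $t$ at which $V_t\not\preceq\Lambda+\omega I$, and redefine $V_t$ accordingly. This rule is predictable and w.h.p. changes nothing. Let $f_t$ be the convolution of $f$ with $\mathcal N(0,\Lambda+\omega I-V_t)$. It is known at time $t-1$ and inherits the derivative bounds. Also, $f_{t-1}$ is the convolution of $f_t$ with $\mathcal N(0,V_t-V_{t-1})$.

This Gaussian increment has the same first two conditional moments as $g_t$. The $(2+\nu)$th moment of its maximum norm is at most $C\ell^{3/2}\mathbb E|g_t|_\infty^{2+\nu}$. Taylor expansion and telescoping give
$$
\Big|\mathbb Ef_T\Big(\sum_tg_t\Big)-f_0(0)\Big|\le C\ell^{7/2}\epsilon^{-3}\sum_t\mathbb E|g_t|_\infty^{2+\nu}\to0.
$$
By Gaussian interpolation, changing a covariance matrix by at most $2\omega$ in each entry changes the convolution by at most $C\omega\ell/\epsilon^2$. So we may replace $f_T$ by $f$, and $f_0(0)$ by $\mathbb Ef(Z)$. By (A.1), the distribution function of $\psi(\sum_tg_t)$ is $F+o(1)$ uniformly on $[z,\infty)$. In particular $\psi(\sum_tg_t)=O_p(\sqrt\ell)$.

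Since $\max_h|\hat s_h/s_h-1|=o_p(\ell^{-3})$, (2) and (A.1) give the same approximation for $\max_h\sqrt T|\hat\rho(h)|/\hat s_h$. Interpolation likewise shows that the conditional distribution function $\hat F$ defining $\hat c$ is $F+o_p(1)$ uniformly on $[z,\infty)$. Hence $F(\hat c)\ge1-\alpha+o_p(1)$.

For $\delta>0$ we thus have $\hat c\ge\inf\{c\ge z:F(c)\ge1-\alpha-\delta\}$ w.h.p., which proves the first claim. If $\max_h\hat\Lambda_{hh}\ge\lambda^2$, then $\hat F(\hat c)=1-\alpha$. Under the additional hypothesis, therefore, $\hat c\le\sup\{c\ge z:F(c)\le1-\alpha+\delta\}$ w.h.p. As $F$ is continuous on $[z,\infty)$, the second claim follows. ∎

### A.2 Projections of Current and Future Innovations

Put
$$
\tau=T^{2/q}\log T,\qquad Q=\tau uK\log T,\qquad R=H^2Q.
$$
Then $\sqrt{QR}=\sqrt T\,r_T$. In particular $R=o(T)$ and $K^2\tau\log T=o(T)$. By Markov's inequality and the ergodic theorem, w.h.p.
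$$
\max_{|t|\le3T}\big(|\varepsilon_t|^2+\mathbb E_{t-1}|\varepsilon_t|^2\big)\le\tau,\qquad\max_{\mathcal I}\Big\|\sum_{t\in\mathcal I}(\varepsilon_t\varepsilon_t'-I)\Big\|\le\frac T{10},\tag{A.2}
$$
where $\mathcal I$ ranges over the intervals in $[-3T,3T]$.

Let $z_t$ be predictable vectors, $G=\sum_{\mathcal I}z_tz_t'$ and $S=\sum_{\mathcal I}z_t\varepsil_{t,i}$, and let $\kappa>0$ be nonrandom. On (A.2), outside an event of probability at most $T^{-4}$,
$$
S'(G+\kappa I)^{-1}S\le\tau\{\log\det(I+G/\kappa)+8\log T\}.\tag{A.3}
$$
Indeed, $e^{x-x^2/2}\le1+x+x^2/2$ implies that
$$
\exp\Big\{\theta'S-\tfrac12\sum_{\mathcal I}(\theta'z_t)^2(\varepsilon_{t,i}^2+\mathbb E_{t-1}\varepsilon_{t,i}^2)\Big\}
$$
has mean at most one (Bercu and Touati, 2008). On (A.2) it is at least $\exp(\theta'S-\tau\theta'G\theta/2)$. Integrate over $\theta\sim\mathcal N(0,I/(\tau\kappa))$ and apply Markov's inequality, as in Abbasi-Yadkori, Pál and Szepesvári (2011).

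We use (A.3) only $O(T^2)$ times, so w.h.p. all instances hold together. Two special cases are needed.

- With $\kappa=T$: for $i\ne j$ and $|\mathcal I|\le T$, each entry of $\sum_{\mathcal I}\varepsilon_{t-i}\varepsilon_{t-j}'$ is at most $C\sqrt{T\tau\log T}$ in modulus.
- With $\kappa=1$ and an orthonormal basis: the projection of a stretch of $\varepsilon_{t,i}$ on a nonrandom space of dimension at most $K$ has squared norm at most $C\tau K\log T$.

Assume (VAR). Let $\mathcal S\subset\mathbb R^T$ be spanned by the nonrandom regressors and by all vectors $a$ with $(\chi(L)a)_t=0$ for $t>k$. Then $\dim\mathcal S\le K$. By the Cayley–Hamilton theorem, $\mathcal S$ contains every sequence $(\theta'A^{t-1}w)_{t\le T}$.

For an integer shift $s$, let $X_s$ be the $T\times k$ matrix with rows $(\sum_{j=1}^{t-1}A^{j-1}B\varepsilon_{s+t-j})'$. Let $P_s$ project on the span of $X_s$ and $\mathcal S$. Put $G_s=X_s'M_{\mathcal S}X_s$, where $M_{\mathcal S}$ projects on $\mathcal S^\perp$. The space $\mathcal S$ is the same for all shifts, and $P\preceq P_0$.

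Finally, write $z\operatorname{adj}(I-Az)B=\sum_{j=1}^k\Theta_jz^j$ and $W=\sum_j\Theta_j\Theta_j'$. The rank condition gives $W\succ0$.

**Lemma A.1.** *W.h.p., for all $-H\le s\le T$:*

*(i) $T^{-2u}W\preceq G_s\preceq T^{2u+2}W$.*

*(ii) $|P_sa|^2\le CQ$ for each vector $a=(\varepsilon_{s+t+j,i}1\{t\le n\})_{t\le T}$ with $i\le d$, $0\le j\le H$ and $n\in\{T-j,T\}$.*

*Proof.* Choose coordinates with $W=I$. The vector $\chi(L)X_s\theta$ has entries $\sum_j\theta'\Theta_j\varepsilon_{s+t-j}1\{j<t\}$. Both norms in (4) are at least one, so each is at most $T^u$. By (A.2),
$$
|X_s\theta|\le T^u\sqrt{2kT}\,|\theta|\le T^{u+1}|\theta|.
$$

For the lower bound, let $U$ have rows $(\varepsilon_{s+t-1}',\dots,\varepsilon_{s+t-k}')$ for $k<t\le T$. By (A.2) and the first special case, $U'U\succeq(3T/4)I$. Let $\mathcal S'$ be the restriction of $\chi(L)\mathcal S$ to these rows. By the second special case, the projection of $U$ on $\mathcal S'$ has squared Frobenius norm at most $C\tau K^2\log T=o(T)$. Since $\sum_j|\Theta_j'\theta|^2=|\theta|^2$, it follows that $|\chi(L)(X_s\theta+a)|\ge|\theta|$ for all $a\in\mathcal S$. This proves (i).

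We now know that $|X_s\theta+a|$ is at least $T^{-u}|\theta|$ and at least $|a|-T^{u+1}|\theta|$. Append an orthonormal basis of $\mathcal S$ to $X_s$. The resulting Gram matrix has order at most $2K$ and eigenvalues in $[T^{-Cu},T^{Cu}]$. Row $t$ of this design is known before $\varepsilon_{s+t+j}$. So (A.3) with $\kappa=T^{-Cu}$ gives (ii). For $n<T$, use that the Gram matrix of the first $n$ rows is dominated by the full one. ∎

### A.3 Projections of Past Innovations

In this subsection $A$ is stable, and coordinates are chosen so that $\operatorname{Var}\bar\xi_t=I$. Then $AA'+BB'=I$, so $\|A\|\le1$.

A *filter* is a process $f_t=\sum_{j\ge1}a_j'\varepsilon_{t-j}$ with square-summable coefficients. For nonrandom coefficients, Burkholder's inequality gives
$$
(\mathbb E|f_t|^q)^{1/q}\le C(\mathbb Ef_t^2)^{1/2},\qquad\text{hence}\qquad\mathbb Ee_t^2f_t^2\le C\,\mathbb Ef_t^2.\tag{A.4}
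$$
In particular $\max_{|t|\le3T}|\bar\xi_t|^2\le K\tau$ w.h.p. For $t\ge1$ the actual regressors satisfy $\xi_t=\bar\xi_t-A^{t-1}w_0$. Here $w_0$ is linear in $\varepsilon_0,\varepsilon_{-1},\dots$ and $\operatorname{Var}w_0\preceq I$.

For positive definite $\Sigma$, give two filters with coefficients $(a_j)$ and $(\tilde a_j)$ the inner product $\sum_ja_j'\Sigma\tilde a_j$. Let $\Gamma_\Sigma$ be the corresponding Gram matrix of $\bar\xi_t$. Then $\|\Gamma_\Sigma-I\|\le\|\Sigma-I\|$.

Let $\mathcal V$ be the space of filters
$$
f_t=\theta'\bar\xi_{t-H}+\sum_{j=1}^Hc_j'\varepsilon_{t-j}.\tag{A.5}
$$
It has dimension $k+dH$ and contains the coordinates of $\bar\xi_t$. Let $\mathcal V_\Sigma$ be their $\Sigma$-orthogonal complement in $\mathcal V$, and let $b_t\in\mathbb R^{dH}$ be a $\Sigma$-orthonormal basis of $\mathcal V_\Sigma$. Two orthonormal bases of $\mathcal V$ differ by an orthogonal matrix $O$. Stacking vectors, we have
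$$
\big(\Gamma_\Sigma^{-1/2}\bar\xi_t,\;b_t\big)=O\,\big(\Gamma_\Sigma^{-1/2}\bar\xi_{t-H},\;\Sigma^{-1/2}\varepsilon_{t-1},\dots,\Sigma^{-1/2}\varepsilon_{t-H}\big).\tag{A.6}
$$
This relation is algebraic, so it may also be used with a random $\Sigma$.

Let $J$ be the coefficient matrix of $\bar\xi_{t-H}$ in $b_t$. Evaluating (A.6) at a state $w$ with zero innovations gives $|Jw|^2=|\Gamma_\Sigma^{-1/2}w|^2-|\Gamma_\Sigma^{-1/2}A^Hw|^2$. The sequence $|\Gamma_\Sigma^{-1/2}A^nw|$ is nonincreasing, because $A\Gamma_\Sigma A'\preceq\Gamma_\Sigma$. Telescoping yields
$$
\sum_{n\ge0}|JA^nw|^2\le H\,|\Gamma_\Sigma^{-1/2}w|^2.\tag{A.7}
$$

Suppose that $f_t$ is an $H$-vector of elements of $\mathcal V_I$ with $\operatorname{Var}f_t\preceq I$. The vector $v_t=(v_{t,h})_{h\le H}$ is an example. Then $f_t$ is the image of $b_t$ under a contraction. If $f_t^{>n}$ denotes the part of $f_t$ involving lags beyond $n$, (A.7) gives
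$$
\sum_{n\ge H}\mathbb E|f_t^{>n}|^2\le HK.\tag{A.8}
$$

For $f\in\mathcal V$, define its *sample version* $f^\circ\in\mathbb R^T$ as follows. The first $H$ entries are zero, and the others are given by (A.5) with $\xi_{t-H}$ in place of $\bar\xi_{t-H}$. The next lemma is the central step.

**Lemma A.2.** *The supremum of $|Pf^\circ|^2$ over the unit ball of $\mathcal V_{\hat\Sigma}$ is $O_p(R)$.*

*Proof.* For each shift $s$, use (A.6) with $\Sigma=\Sigma_s=T^{-1}\sum_{t=1}^T\varepsilon_{s+t}\varepsilon_{s+t}'$. Let $F_s$ and $E_s$ be the $T\times dH$ matrices whose $t$th rows are formed from $b_{s+t}$ and from $(\Sigma_s^{-1/2}\varepsilon_{s+t-j})_{j\le H}$, respectively. Define
$$
N_s=\|P_sF_s\|_F^2,\qquad Y_s=\log\det(W^{-1}G_s),\qquad Z_s=T^{-1}E_s'(I-P_{s-H})E_s.
$$
Set $N_s=0$ if $\Sigma_s$ is singular. The following three facts hold w.h.p., simultaneously for $1\le s\le T$.

First, (A.6) preserves Euclidean norms. After summation over $t$, the state terms cancel except at the two ends. Hence
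$$
\|F_s\|_F^2\le\|E_s\|_F^2+2HK\tau.\tag{A.9}
$$

Second, (A.6) preserves Gram determinants, also after the data matrices are multiplied on the left by $M_{\mathcal S}$. The matrix with rows $\bar\xi_{s+t}'$ differs from $X_s$ by columns in $\mathcal S$. Taking Schur complements and cancelling $\det\Gamma_{\Sigma_s}$ gives
$$
\det G_s\cdot\det\{T^{-1}F_s'(I-P_s)F_s\}=\det G_{s-H}\cdot\det Z_s.\tag{A.10}
$$

Third, relative to the shift $s-H$, the columns of $E_s$ consist of current and future innovations. Lemma A.1(ii) gives $\|P_{s-H}E_s\|_F^2\le CHQ$. The diagonal blocks of $E_s'E_s/T$ are $I+O(H\tau/T)$, and the other blocks are $O(\sqrt{\tau\log T/T})$. Therefore
$$
\|Z_s-I\|_F^2\le CR/T=o(1).\tag{A.11}
$$

For a positive definite $Z$ of order $n$, the number $\operatorname{tr}Z-n-\log\det Z$ is nonnegative. It is at most $\|Z-I\|_F^2$ if $Z\succeq I/2$. Apply the first statement to $T^{-1}F_s'(I-P_s)F_s$ and the second to $Z_s$. With (A.9)–(A.11),
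$$
\begin{aligned}
N_s&\le\|F_s\|_F^2-T\{dH+\log\det Z_s+Y_{s-H}-Y_s\}\\
&\le2HK\tau+\|P_{s-H}E_s\|_F^2+T\{\operatorname{tr}Z_s-dH-\log\det Z_s\}+T(Y_s-Y_{s-H})\\
&\le CR+T(Y_s-Y_{s-H}).
\end{aligned}
$$
The last term telescopes over $s$, and $|Y_s|\le CuK\log T$ by Lemma A.1(i). Thus $T^{-1}\sum_{s=1}^TN_s\le CR$ w.h.p.

The variable $N_s$ does not depend on the choice of the basis $b$, and it is one fixed function of the innovations shifted by $s$. By stationarity of the innovations, all $N_s$ have the same law. For $x>0$,
$$
P(N_0>xR)=\mathbb E\,\frac1T\sum_{s=1}^T1\{N_s>xR\}\le\frac Cx+o(1).
$$
So $|P(f_t)_{t\le T}|^2\le N_0=O_p(R)$ on the unit ball of $\mathcal V_{\hat\Sigma}$.

It remains to pass to $f^\circ$. The first $H$ entries of $(f_t)$ have total square at most $CH(K+H)\tau\le CR$. By (A.7), the other entries differ from those of $f^\circ$ by at most $2H|w_0|^2=O_p(HK)$ in total square. ∎

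### A.4 Proof of Proposition 1

**Stable roots.** Keep the normalization of A.3, and let $X$ have rows $\xi_t'$. Let $\pi_h+\kappa_h$ be the coefficient of the $\hat\Sigma$-projection of $e_{t-h}$ on $\bar\xi_t$. The inner products belonging to $I$ and $\hat\Sigma$ differ by at most $\Delta$ on unit vectors. Hence $|\pi_h|\le1$, and $|\kappa_h|\le2\Delta$ on (A.2). Put
$$
\tilde v_h=L^he-X\pi_h,\qquad v_h^*=\tilde v_h-X\kappa_h.
$$
The entries of $v_h^*$ are uniformly $O_p(\sqrt{K\tau})$. Apart from its first $H$ entries, $v_h^*$ is the sample version of an element of $\mathcal V_{\hat\Sigma}$ of norm at most $2$. Lemmas A.1 and A.2 give
$$
\max_{0\le h\le H}|P(L')^he|^2=O_p(Q),\qquad\max_{h\le H}|Pv_h^*|^2=O_p(R).\tag{A.12}
$$
Because $MX=0$ and $\hat e=e-Pe$,
$$
\begin{aligned}
T\hat\gamma(h)&=e'\tilde v_h-e'X\kappa_h-e'Pv_h^*-e'L^hPe+e'PL^hPe,\\
\hat v_h&=\tilde v_h-X\kappa_h-Pv_h^*-ML^hPe.
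\end{aligned}\tag{A.13}
$$

The last three terms in the first line are $O_p(\sqrt{QR})$ by (A.12). By (A.4), $\mathbb E|X'e|^2=\sum_t\mathbb Ee_t^2|\xi_t|^2\le CKT$, so the second term is $O_p(\sqrt{KT}\Delta)$. By (A.7), $\sum_{t,h}\mathbb E(\tilde v_{t,h}-v_{t,h})^2\le4H^2+HK$. Using (A.4) again,
$$
\mathbb E\sum_h\Big\{\sum_te_t(\tilde v_{t,h}-v_{t,h})\Big\}^2=\sum_{t,h}\mathbb Ee_t^2(\tilde v_{t,h}-v_{t,h})^2\le CR.
$$
These bounds are uniform in $h$, and they control the first term of (7).

For the second term, write
$$
\hat e_t\hat v_{t,h}-e_tv_{t,h}=e_t(\hat v_{t,h}-v_{t,h})-(Pe)_t\hat v_{t,h}.
$$
By (A.13), the preceding bounds and $e_t^2\le\tau$, the first part has sum of squares $O_p(\tau R+KT\Delta^2)$. Also $\max_{t,h}\hat v_{t,h}^2=O_p(R)$, so the second part has sum of squares $O_p(QR)$. This proves (7). The claim on $\hat\gamma(0)$ follows from $T\hat\gamma(0)=|e|^2-|Pe|^2$.

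**Roots on the unit circle.** Under (VAR), replace $A$ by $rA$ with $r\uparrow1$. Here $t_0$ is finite, so for fixed $T$ the design converges almost surely. The index $u$ also converges. After redundant nonrandom regressors are deleted, Lemma A.1(i) shows that the limiting design has full rank w.h.p. On that event, $\hat e$ and $\hat v_h$ are continuous at $r=1$.

We can therefore choose $r=r(T)<1$ such that w.h.p. $\sqrt T\hat\gamma(h)$ and $\hat e_t\hat v_{t,h}$ all change by at most $T^{-2}$. The stable case, whose bounds do not depend on $A$, then applies to $(rA,B)$.

**Condition (AR).** Write $\phi(z)=1-\sum_j\phi_jz^j=\prod_{i=1}^p(1-a_iz)$, with zero values of $a_i$ allowed. We verify the two bounds in (A.12).

*Step 1: current and future errors.* The stochastic regressors span the columns of $\mathsf X=(\sum_te_tL^{t-1})\Psi$. Here $\Psi$ is an orthonormal basis of the regressors generated by the error sequence $(1,0,\dots,0)$. On (A.2) we have $\|\mathsf X\|\le2T$.

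Given $e_2,\dots,e_T$, the determinant $\det(\Psi'\mathsf X)$ is a monic polynomial of degree $p$ in $e_1$. Its modulus is at most $T^{-p}$ only within distance $1/T$ of a zero. Thus this happens only if $e_1$ lies in a set $\mathcal A$, determined by $e_2,\dots,e_T$, of Lebesgue measure at most $\epsilon=2p/T$.

Let $\mathrm h$ denote differential entropy. All entropies below are finite, by the density and variance bounds. Stationarity and the chain rule give
$$
\mathrm h(e_1\mid e_2,\dots,e_T)=\mathrm h(e_T\mid e_1,\dots,e_{T-1})\ge-C.
$$
Let $\varphi$ be the standard normal density. Gibbs' inequality with the subprobability density $(1_{\mathcal A}/\epsilon+\varphi)/2$ bounds the left side by $C-P(e_1\in\mathcal A)\log(1/\epsilon)$. Hence $P(e_1\in\mathcal A)\to0$, uniformly in $\phi$.

It follows that w.h.p. the smallest singular value of $\mathsf X$ is at least $T^{-p}(2T)^{1-p}$. The first row of $\mathsf X$ is zero, so $|\mathsf X\theta+c\mathbf 1|$ is at least $|c|$ and at least $|\mathsf X\theta|-\sqrt T|c|$. Thus the Gram matrix of $(\mathbf 1,\mathsf X)$ has eigenvalues in $[T^{-CK},T^{CK}]$. Now (A.3) gives the first bound in (A.12).

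In particular, the design has full rank w.h.p. By the continuity argument above, applied to $\phi(rz)$, we may assume that no $|a_i|$ equals one.

*Step 2: past errors.* Factor $\phi=\phi_s\phi_u$, where $\phi_s$ collects the $p_s$ factors with $|a_i|<1$ and $\phi_u$ the other $p_u$. Let $v_h$, $\tilde v_h$ and $X$ be those of the stable autoregression $\phi_s$ of order $p_s$, started from zero. Since $d=1$, we have $\kappa_h=0$.

Identify filters with their transfer functions. The actual regressors are the filters $zg/\phi$ for polynomials $g$ of degree less than $p$. They include the filters $zg/\phi_s$ with $\deg g<p_s$, so $MX=0$. Define
$$
\phi_r(z)=\prod_{|a_i|>1}(1-z/a_i),\qquad\Phi(z)=\frac{\phi_u(z)}{\phi_r(z)\prod_{|a_i|>1}|a_i|}.
$$
The function $\Phi$ is analytic on the closed unit disc and has modulus one on the circle. Hence $\|\Phi(L)\|\le1$.

The matrix $\Phi(L)$ maps the regressor space onto that of the stable autoregression $\phi_s\phi_r$ of order $p$, with the nonrandom regressor $\Phi(L)\mathbf 1$. Call this the reflected model, and let $\tilde P$ be its projection. A contraction does not increase the distance of a vector from a subspace when it is applied to both. Therefore
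$$
|P\tilde v_h|^2\le\big\{|\tilde v_h|^2-|\Phi(L)\tilde v_h|^2\big\}+|\tilde P\,\Phi(L)\tilde v_h|^2.\tag{A.14}
$$

In $L^2$ of the circle, $v_h$ is by definition orthogonal to $zg/\phi_s$ for $\deg g<p_s$. It is also orthogonal to $zg/\phi_u$ for $\deg g<p_u$, because these functions have no positive Fourier frequencies. By partial fractions, $v_h$ is orthogonal to $zg/\phi$ for all $\deg g<p$. Multiplying by $\Phi$ shows that $\Phi v_h$ is orthogonal to the regressors of the reflected model.

Moreover, $\Phi v_h=zg/(\phi_s\phi_r)$ for some $g$ of degree less than $p+H$. So $\Phi v_h$ lies in the space $\mathcal V_I=\mathcal V_{\hat\Sigma}$ of the reflected model. The first $H$ entries of $\Phi(L)\tilde v_h$ have total square at most $H^2\tau$. By Lemma A.2, the last term in (A.14) is $O_p(R)$, uniformly in $h$.

The term in braces is nonnegative. For a scalar filter $f$, we have $\mathbb E|f(L)e|^2=T\,\mathbb Ef_t^2-\sum_{n=0}^{T-1}\mathbb E(f_t^{>n})^2$. The vectors $(v_h)_h$ and $(\Phi v_h)_h$ have the same covariance matrix. By (A.8), the expectations of the terms in braces therefore sum over $h$ to at most $H^2+HK$. This proves the second bound in (A.12).

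The derivation of (7) used only (A.12), the relation $MX=0$ and the properties of a stable pair. It therefore applies with the pair belonging to $\phi_s$. ∎

### A.5 Proof of Theorem 1 and Corollary 1

Under Assumption 3(a), $r_T\to0$ and $\Delta=o_p(1)$. Under Assumption 3(b), $r_T\le T^{-\eta}\log^2T$ and $\Delta=O_p(T^{-1/2})$. In both cases the error in (7) is $o_p(\ell^{-3})$.

For $n\ge2H$, put $\mathbf w_t=(\varepsilon_{t-1}',\dots,\varepsilon_{t-n}')'$ and $\bar v_t=v_t-v_t^{>n}$. Then $\bar v_t=N\mathbf w_t$ for a nonrandom matrix $N$. Since $\operatorname{Var}v_t\preceq I$, we have $\|N\|\le1$.

The summands in (A.8) are nonincreasing, so $\mathbb E|v_t^{>n}|^2\le2HK/n$. By (A.4), replacing $v_t$ by $\bar v_t$ in (7) adds an error $O_p(\sqrt{HK/n})$. Define
$$
g_t=\frac{e_t\bar v_t}{\sqrt T},\qquad\Omega=\mathbb Ee_t^2\mathbf w_t\mathbf w_t',\qquad\Lambda=N\Omega N',
$$
$$
\delta_T=\Big\|\frac1T\sum_te_t^2\mathbf w_t\mathbf w_t'-\Omega\Big\|+\Big\|\frac1T\sum_t(\mathbb E_{t-1}e_t^2)\mathbf w_t\mathbf w_t'-\Omega\Big\|.
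$$
By (A.4), $\|\Lambda\|\le C$. The variable $\delta_T$ depends only on the innovations.

Under (a), the ergodic theorem gives $\delta_T=o_p(1)$ for every fixed $n$, hence also if $n\to\infty$ slowly enough. Under (b), take $n=\lceil HK\log^8T\rceil$. Each entry of the first matrix in $\delta_T$ has variance $O(1/T)$ by assumption. The same holds for the second, since the two differ by a martingale average and $q\ge8$. Thus $\delta_T=O_p(n/\sqrt T)$. In both cases,
$$
\delta_T+\sqrt{HK/n}=o_p(\ell^{-3}).
$$

We now check (2). We have $\|V-\Lambda\|\le\delta_T$. The other two terms in the first condition are controlled by (7), by $\delta_T$ and by the Cauchy–Schwarz inequality. Division by $\hat\gamma(0)$ adds only $O_p(\sqrt H\,|\hat\gamma(0)-1|)=o_p(\ell^{-3})$. With $\nu=\min(1,q/2-2)$, Hölder's inequality and (A.4) give
$$
\sum_t\mathbb E|g_t|_\infty^{2+\nu}\le CT^{-\nu/2}H^{(2+\nu)/q}=o(\ell^{-7}).
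$$
Lemma 1 yields (i) and (ii).

For (iii), Bessel's inequality gives $\sum_h|\pi_h|^2\le k$ when $\operatorname{Var}\bar\xi_t=I$. Hence $\max_h\mathbb Ev_{t,h}^2\ge1-k/H$. Under the stated condition, $\max_h\Lambda_{hh}\ge2\lambda^2-o(1)$, so $\max_h\hat\Lambda_{hh}\ge\lambda^2$ w.h.p.

Corollary 1 follows by applying the theorem, with a slightly smaller $\eta$, to a sequence of parameters that attains the supremum up to $1/T$. ∎
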